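# A Product Formula for the Minimum Model of a Factored MDP with Generic Probabilities, and the Cost of the Exceptions

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum model of a factored Markov decision process (FMDP) is given by its coarsest stable partition. Guo and Leong found a closed form for a structural refinement of this partition. They also showed that the partition itself is a product with one factor per action, but gave no formula for those factors. We give an explicit product formula for any prescribed pattern of zeros, ones and shared parameters in the transition tables. It is exact for all parameter values outside an algebraic hypersurface, and also whenever a subset-sum condition holds. Its factors are computed in time polynomial in the size of the input and of one auxiliary partition per action, however many blocks the minimum model has. We also classify the exceptions. For a fixed finite set of coins, state equivalence is PSPACE-complete if the subset-sum condition holds and EXPTIME-complete otherwise. For arbitrary rational probabilities and explicitly listed per-action partitions, it is $\mathrm{C_=P}$-complete.

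## 1 Introduction

An FMDP specifies a stochastic planning problem by saying how each action affects each of a set of Boolean fluents (Boutilier, Dearden and Goldszmidt 1995). Such a description can be exponentially smaller than its state space. Model minimization (Dean and Givan 1997; Givan, Dean and Greig 2003) shrinks the state space by merging bisimilar states. The best such merging is the *coarsest partition* $P_C$, usually obtained as the fixed point of a splitting procedure.

Guo and Leong (2010) described this fixed point in terms of the input partitions, in two ways. Their first description is a closed form for a structural refinement of $P_C$. It ignores all numerical information, even the fact that an effect is certain or that two table entries are equal. Their second description says that $P_C$ is a product of per-action factors, which they compute iteratively with a cost bound proportional to $|P_C|$.

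Several other lines of work are related. Causal abstractions that keep the ancestors of the reward (Zhang et al. 2020) are also structural. In probabilistic planning, bisimulation of the all-outcomes determinization is used to obtain a stable partition that need not be the coarsest (Steinmetz, Hoffmann and Buffet 2016; see also Klößner et al. 2023). Goldsmith and Sloan (2000) studied the complexity of testing a proposed partition. The closest recent work is by Fatmi, Kiefer, Main and Parker (2026), who characterize the pairs of states that stay bisimilar under all perturbations of an explicit Markov chain. There each state's distribution is perturbed independently, whereas one parameter of an FMDP is shared by exponentially many states.

In this paper we give a formula for $P_C$ itself and determine its limits.

- Theorem 1 writes $P_C$ as a product of merged and guarded input partitions. It allows deterministic effects and shared parameters, and it is exact for almost all values of those parameters, as well as under an explicit subset-sum condition. It contains the closed form of Guo and Leong as a special case and identifies their per-action factors.
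- Theorem 2 shows that, for a fixed set of coins, the subset-sum condition is necessary for the formula to hold in every model. It also marks the boundary between PSPACE and EXPTIME.
- Theorem 3 describes the factors for *all* parameter values, through the vanishing of explicit polynomials.
- Theorem 4 computes the formula at a cost that does not involve $|P_C|$. Theorem 5 shows that such an algorithm cannot be exact for all parameter values unless $\mathrm P=\mathrm{C_=P}$.

## 2 Preliminaries

We follow the notation of Guo and Leong, omitting the superscript that names the model. Let $X$ be a set of $d$ fluents. A *state* is any truth assignment to $X$, and $s^x$ is the state $s$ with fluent $x$ flipped.

**Definition** A *partition* divides the states into nonempty *blocks*, each written as a DNF formula. It *separates* two states if they lie in different blocks, and it *depends on* $x$ if it separates some pair $s,s^x$. The product $p*q$ separates exactly the pairs that $p$ or $q$ separates, and the empty product is $\{true\}$. We write $p\le q$ if $q$ separates every pair that $p$ does.

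**Definition** For a partition $p$ and a set of states $L$, the *guarded* partition $p|_L$ consists of the nonempty sets among $\neg L$ and $f\wedge L$ for $f\in p$.

**Definition** An FMDP has a set $A$ of $m$ actions and the following data.

1. A partition $P_{a,x}$ for each action $a$ and fluent $x$. For each block $f\in P_{a,x}$, the *entry* $T_{a,x}(f)$ is the probability that $x$ is true after $a$ is performed in $f$. Fluents are updated independently.
2. A partition $P_R$ and a reward $R$ that is constant on its blocks. Merging the blocks of equal reward gives $[P_R]$.

We write $T_a(s,B)$ for the probability of moving from $s$ into a set $B$ under $a$, and we put
$$S_a=\prod_{x}P_{a,x},\qquad n=\max_a|S_a|,\qquad N=\sum_a\binom{|S_a|}{2}.$$
Since $T_a(s,B)$ is constant for $s$ in a block $b\in S_a$, we also write $T_a(b,B)$.

The next definition records which entries are certain and which are tied together.

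**Definition** A *labelling* consists of a finite set $\mathcal C$ of *coins* with biases $\theta_c\in(0,1)$, and a label $0$, $1$, $c$ or $\bar c$ for each entry. The entry must equal $0$, $1$, $\theta_c$ or $1-\theta_c$, respectively. For each action and state, no coin may be used by two different fluents.

Every FMDP has a labelling, since each entry in $(0,1)$ can be given its own coin. In general a coin may be shared across blocks, actions and fluents, subject to the last condition. Keeping the labels fixed and varying $\theta$ gives a family of FMDPs.

**Definition** For an *outcome* $\omega\in\{0,1\}^{\mathcal C}$, let $F_{a,\omega}(s)$ be the state obtained by evaluating at $\omega$ the labels that $a$ uses in $s$. A *word* $w$ is a finite sequence of pairs $(a,\omega)$, and $F_w$ applies the corresponding maps in order. The word $w$ *separates* $s$ and $t$ if $R(F_w(s))\ne R(F_w(t))$.

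If the coins are tossed independently, then
$$T_a(s,B)=\Pr[F_{a,\omega}(s)\in B].\tag{1}$$

**Definition** For $K\subseteq\mathcal C$, the *gap* $\gamma(K)$ is the minimum of $|\Pr U-\Pr V|$ over distinct events $U,V\subseteq\{0,1\}^K$. The gap $\gamma(M)$ of a labelled FMDP $M$ is the minimum of $\gamma(K)$ over all $a,s,t$, where $K$ is the set of coins that $a$ uses in $s$ or in $t$.

Thus $\gamma(K)>0$ says that the outcome probabilities have distinct subset sums. A single coin has positive gap unless it is fair. Two coins with biases $0.9$ and $0.8$ have gap $0.02$. We always have $\gamma(M)\ge\gamma(\mathcal C)$.

## 3 The Minimization Problem and Known Characterizations

**Definition** A partition $p\ge[P_R]$ is *$\varepsilon$-stable* if $|T_a(s,B)-T_a(t,B)|\le\varepsilon$ for all actions $a$, all $B\in p$, and all $s,t$ in a common block of $p$. It is *stable* if this holds with $\varepsilon=0$.

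There is a stable partition $P_C$ with $P_C\le p$ for every stable $p$ (Givan, Dean and Greig 2003). States in the same block of $P_C$ are called *equivalent*.

Guo and Leong proved the following. Let $X'$ be the least set of fluents that contains those on which $P_R$ depends and, together with any $y$, those on which some $P_{a,y}$ depends. Their Theorem 1 says that structural splitting produces
$$P_S=P_R*\prod_{a\in A}\prod_{x\in X'}P_{a,x}.\tag{2}$$
Their Theorem 3 says that $P_C$ is the product of $[P_R]$ and *some* coarsenings of the partitions $S_a$. Their algorithm finds these coarsenings with $O(|P_C|\,m^2n)$ block-merging operations, and $|P_C|$ can be exponential in $m$.

It helps to fix a canonical choice of the coarsenings.

**Definition** The partition $\mathit{split}_a(p)$ separates $s$ and $t$ exactly when $T_a(s,B)\ne T_a(t,B)$ for some $B\in p$. We put $P_a=\mathit{split}_a(P_C)$.

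The operator $\mathit{split}_a$ is monotone, and $\mathit{split}_a(p)\le S_a$. A partition $p$ is stable exactly when $p\ge[P_R]*\prod_a\mathit{split}_a(p)$. Hence $p'=[P_R]*\prod_aP_a$ satisfies $p'\le P_C$. Monotonicity then gives $\mathit{split}_a(p')\le P_a\le p'$, so $p'$ is stable. Therefore
$$P_C=[P_R]*\prod_{a}P_a.\tag{3}$$
Our task is to identify the factors $P_a$.

## 4 Analytic Characterization of the Coarsest Partition

The set $X'$ in (2) is found by searching a graph on the fluents. We replace that graph by one that also records the contexts created by deterministic effects.

**Definition** A fluent $x$ is *soft* for $a$ if all its entries under $a$ are labelled by unnegated coins, and no other fluent uses any of these coins under $a$. Let $Z_a$ be the set of soft fluents. For $x\in Z_a$, let $[P_{a,x}]$ be $P_{a,x}$ with blocks carrying the same coin merged. Let
$$H_a=\prod_{x\notin Z_a}P_{a,x}.$$
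For $b\in H_a$ and $z\in\{0,1\}^{Z_a}$, let $G_{a,b}(\omega,z)$ be the state that equals $z$ on $Z_a$ and agrees elsewhere with $F_{a,\omega}(s)$, for any $s\in b$.

**Definition** The *influence graph* has nodes $\langle a,b,b'\rangle$ and $\langle a,b,x\rangle$, for $a\in A$, $b,b'\in H_a$ and $x\in Z_a$. Each node stands for a set of pairs of states, where $\omega$ and $z$ range over all values:
$$\mathit{pairs}\langle a,b,b'\rangle=\{(G_{a,b}(\omega,z),\,G_{a,b'}(\omega,z))\},$$
$$\mathit{pairs}\langle a,b,x\rangle=\{(u,u^x):u=G_{a,b}(\omega,z)\}.$$
For states $s\in b$ and $t\in b'$, let $\mathit{next}_a(s,t)$ consist of $\langle a,b,b'\rangle$ and all $\langle a,b,x\rangle$ such that $[P_{a,x}]$ separates $s$ and $t$. There is an arc $\alpha\to\beta$ if $\beta\in\mathit{next}_a(s,t)$ for some $a$ and some $(s,t)\in\mathit{pairs}(\alpha)$.

A node is *terminal* if one of its pairs has two different rewards. It is *live* if it has a path, possibly empty, to a terminal node.

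**Definition** The partition $H_a^*$ is obtained from $H_a$ by merging $b$ and $b'$ whenever $\langle a,b,b'\rangle$ is not live. For $x\in Z_a$, the *guard* $L_{a,x}$ is the union of the blocks $b$ for which $\langle a,b,x\rangle$ is live.

None of these objects depends on $\theta$.

**Theorem 1** *Given a labelled FMDP $M$, let*
$$D_a=H_a^* * \prod_{x\in Z_a}[P_{a,x}]\big|_{L_{a,x}},\qquad P_D=[P_R]*\prod_{a\in A}D_a.\tag{4}$$

1. *$P_D$ is the coarsest partition that is stable for every $\theta$.*
2. *There is a nonzero polynomial $\psi$ of degree at most $dN$ such that, whenever $\psi(\theta)\ne0$, we have $P_C=P_D$ and $P_a=D_a$ for all $a$.*
3. *The same equalities hold whenever $\gamma(M)>0$. In that case $P_D$ is also the coarsest $\varepsilon$-stable partition for every $0\le\varepsilon<\gamma(M)$.*

We first show, in three lemmas, that (4) is the partition induced by separating words. Searching a graph of pairs for such words is a classical idea (Moore 1956), also used by Fatmi et al. (2026). Lemma 1 is what lets our graph be much smaller than the state space.

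**Lemma 1** *Let $p$ be a partition, $a$ an action, and $s,t$ states. Then $p$ separates $F_{a,\omega}(s)$ and $F_{a,\omega}(t)$ for some $\omega$ if and only if $p$ separates a pair of some node in $\mathit{next}_a(s,t)$.*

**Proof** Let $s\in b$ and $t\in b'$, with $b,b'\in H_a$. Let $J$ be the set of $x\in Z_a$ for which $[P_{a,x}]$ separates $s$ and $t$. A soft fluent outside $J$ reads the same coin in $s$ and $t$, while a fluent in $J$ reads two different coins. These coins can be set without affecting any other fluent. So the successor pairs $(F_{a,\omega}(s),F_{a,\omega}(t))$ are exactly the pairs
$$(G_{a,b}(\omega,z),\,G_{a,b'}(\omega,z'))\quad\text{with } z,z' \text{ agreeing outside } J.\tag{5}$$

Suppose $p$ separates such a pair. Walk from $G_{a,b}(\omega,z)$ to $G_{a,b}(\omega,z')$ by flipping fluents of $J$ one at a time, and then step to $G_{a,b'}(\omega,z')$. Some step changes the block of $p$. Every step is a pair of a node in $\mathit{next}_a(s,t)$.

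Conversely, every pair of $\langle a,b,b'\rangle$ has the form (5). Suppose instead that $p$ separates $u=G_{a,b}(\omega,z)$ from $u^x$, where $x\in J$. Put $v=G_{a,b'}(\omega,z)$. Both $(u,v)$ and $(u^x,v)$ have the form (5), and $p$ separates at least one of them. ∎

**Lemma 2** *A node is live if and only if some word separates one of its pairs.*

**Proof** A node is terminal exactly when the empty word separates one of its pairs. Next, apply Lemma 1 to the partition into level sets of $R\circ F_w$. It shows that some word $(a,\omega)w$ separates a pair of $\alpha$ if and only if $\alpha$ has an arc to a node with action $a$ that has a pair separated by $w$. The two implications follow by induction on the length of the path and of the word, respectively. ∎

**Lemma 3** *$D_a$ separates two states if and only if some word beginning with action $a$ does. Hence $P_D$ separates two states if and only if some word does.*

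**Proof** Write $u\simeq v$ if no word separates $u$ and $v$. By Lemma 2, the node $\langle a,b,b'\rangle$ is not live exactly when $G_{a,b}(\omega,z)\simeq G_{a,b'}(\omega,z)$ for all $\omega,z$. This is an equivalence relation on the blocks of $H_a$. When it holds, $\langle a,b,x\rangle$ is live exactly when $\langle a,b',x\rangle$ is. So each guard $L_{a,x}$ is a union of blocks of $H_a^*$.

It follows from (4) that $D_a$ separates $s$ and $t$ exactly when $\mathit{next}_a(s,t)$ contains a live node. Apply Lemma 2, and then Lemma 1 with the partition into $\simeq$-classes. The condition becomes $F_{a,\omega}(s)\not\simeq F_{a,\omega}(t)$ for some $\omega$, which is the first claim. The factor $[P_R]$ accounts for the empty word. ∎

**Proof of Theorem 1** Suppose $D_a$ does not separate $s$ and $t$. By Lemma 3, their successors under $a$ lie in the same block of $P_D$ for every $\omega$. By (1), $\mathit{split}_a(P_D)\le D_a$. So $P_D$ is stable, and for every $\theta$,
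$$P_C\le P_D,\qquad P_a\le D_a.\tag{6}$$
This step is the soundness of determinized bisimulation (Steinmetz, Hoffmann and Buffet 2016). It remains to prove the reverse inequalities.

*Part 2.* Let $p_k$ separate the pairs that are separated by a word of length at most $k$. The map $F_{a,\omega}$ is constant on each block of $S_a$. For each action $a$ and each unordered pair $b,b'\in S_a$ separated by $D_a$, take the least $k$ such that $p_k$ separates $F_{a,\omega}(b)$ and $F_{a,\omega}(b')$ for some $\omega$. Choose a block $B\in p_k$ containing exactly one of these two states, and put
$$\psi_{a,b,b'}(\theta)=T_a(b,B)-T_a(b',B).$$
This is a polynomial in $\theta$ of degree at most $d$. It is nonzero, because its value at the 0/1 point $\theta=\omega$ is $\pm1$. Let $\psi$ be the product of these polynomials, of which there are at most $N$.

Assume $\psi(\theta)\neq0$. We prove $p_k\le P_C$ by induction, starting from $p_0=[P_R]$. Suppose a word of length at most $k+1$ beginning with $a$ separates $s\in b$ and $t\in b'$. The block $B$ chosen for $(a,b,b')$ belongs to some $p_j$ with $j\le k$, so it is a union of blocks of $P_C$. Since $T_a(s,B)\ne T_a(t,B)$, the factor $P_a$ separates $s$ and $t$. By (3), $p_{k+1}\le P_C$. The same argument gives $D_a\le P_a$, and (6) completes part 2.

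*Part 1.* A partition that is stable for all $\theta$ is stable at some point where $\psi\ne0$. It therefore refines $P_D$.

*Part 3.* Let $p$ be $\varepsilon$-stable with $\varepsilon<\gamma(M)$, and let $s,t$ share a block of $p$. For an action $a$ and a block $B\in p$, consider the events
$$\{\omega:F_{a,\omega}(s)\in B\}\quad\text{and}\quad\{\omega:F_{a,\omega}(t)\in B\}.$$
They depend only on the coins that $a$ uses in $s$ or $t$, and their probabilities differ by less than $\gamma(M)$. So they are the same event. Thus the successors of $s$ and $t$ share a block of $p$ for every $(a,\omega)$. By induction no word separates $s$ and $t$, so $P_D\le p$. Taking $p=P_C$ gives $P_C=P_D$.

Finally, if $D_a$ separates $s$ and $t$, then the two events differ for some $B\in P_D$. Their probabilities then differ as well, so $D_a\le P_a$. ∎

Part 2 is quantitative. If the biases are drawn independently and uniformly from any $\eta$ numbers in $(0,1)$, then (4) fails to be exact with probability at most $dN/\eta$ (Schwartz 1980). As $N\le m4^d$, it takes only $O(d+\log m)$ random bits per coin to make this at most $2^{-d}$. Part 3 is the useful test when each step involves few coins.

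Theorem 1 contains the closed form (2). Suppose every entry has its own unnegated coin and the blocks of $P_R$ have distinct rewards. Then all fluents are soft and $H_a=\{true\}$. The node $\langle a,true,x\rangle$ is terminal exactly when $P_R$ depends on $x$. It has an arc to $\langle a',true,y\rangle$ exactly when $P_{a',y}$ depends on $x$. The nodes $\langle a,true,true\rangle$ are not live. Hence $L_{a,x}$ is $true$ for $x\in X'$ and $false$ otherwise, and (4) becomes (2). In particular, $P_S=P_C$ for almost all values of the entries.

We next show that the condition in part 3 is sharp.

**Theorem 2** *Fix a finite set $\mathcal C$ of coins and their biases. Consider the problem of deciding whether two states are equivalent in a given FMDP labelled with these coins.*

1. *If $\gamma(\mathcal C)>0$, then $P_C=P_D$ in every such FMDP, and the problem is PSPACE-complete.*
2. *If $\gamma(\mathcal C)=0$, then $P_C\ne P_D$ in some such FMDP, and the problem is EXPTIME-complete.*

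*Both lower bounds hold with one action.*

**Proof** *Part 1.* The equality is part 3 of Theorem 1. A separating word can be guessed one letter at a time while storing only two states, so the problem is in PSPACE.

For hardness, encode the configurations of a deterministic polynomial-space machine in the usual local way. Each bit of the next configuration, and acceptance, is then a function of a constant number of bits. This gives a deterministic FMDP with partitions of constant size. Add a fluent $\sigma$ that never changes. Give reward 1 when $\sigma$ is true and the configuration is accepting, and 0 otherwise. The two copies of the initial configuration are equivalent exactly when the machine does not accept.

*Part 2.* Take two distinct events of equal probability and remove their intersection. This gives disjoint events $U,V$ with $\Pr U=\Pr V>0$.

For the counterexample, take a fluent $\sigma$ that never changes and a vector $z$ of fluents, one per coin, which records the latest outcome. Give reward 1 if $\sigma=0$ and $z\in U$, or if $\sigma=1$ and $z\in V$, and give 0 otherwise. Every state reaches reward 1 in one step with probability $\Pr U$, so $P_C=[P_R]$. But any outcome in $U$ separates two states of reward 1 that differ in $\sigma$. Hence $P_C\neq P_D$.

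Explicit partition refinement puts the problem in EXPTIME. Each comparison of probabilities is a look-up in a fixed table of events.

For hardness we adapt the AND and OR gadgets of Chen, van Breugel and Worrell (2012), in the spirit of Kiefer (2013). EXPTIME equals alternating polynomial space (Chandra, Kozen and Stockmeyer 1981). Take an alternating polynomial-space machine whose computations all halt, whose initial configuration is universal, and in which each nonhalting configuration $\kappa$ has two successors $\kappa_0,\kappa_1$. We may assume that it alternates strictly and halts only on its first cell. Adding a parity bit to the local encoding, we can then read the type of $\kappa$, and each bit of $\kappa_0$ and $\kappa_1$, from a constant number of bits of $\kappa$.

A *position* is $\mathrm{gate}(\kappa,i,\sigma)$, $\mathrm{fork}(\kappa,\sigma_0,\sigma_1)$ or $\mathrm{sink}(\kappa)$, where $i,\sigma,\sigma_0,\sigma_1$ are bits. It is encoded by $\kappa$ and four control bits, with unused codes treated as sinks. For a position $y$ and an outcome $z$, define $E(y,z)$ by the table below. In all other cases $E(y,z)=\mathrm{sink}(\kappa)$.

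| $y$ | $z\in U$ | $z\in V$ |
|---|---|---|
| $\mathrm{gate}(\kappa,i,\sigma)$, $\kappa$ universal | $\mathrm{fork}(\kappa,\sigma,\sigma)$ | $\mathrm{fork}(\kappa,\sigma,\sigma)$ |
| $\mathrm{gate}(\kappa,i,\sigma)$, $\kappa$ existential | $\mathrm{fork}(\kappa,0,\sigma)$ | $\mathrm{fork}(\kappa,1,1-\sigma)$ |
| $\mathrm{fork}(\kappa,\sigma_0,\sigma_1)$ | $\mathrm{gate}(\kappa_0,0,\sigma_0)$ | $\mathrm{gate}(\kappa_1,1,\sigma_1)$ |

A gate has reward $i+2\sigma$ if $\kappa$ is a rejecting halting configuration, and reward $i$ otherwise. Forks have reward 4 and sinks have reward 5. Let $\approx$ be state equivalence in the Markov chain that moves from $y$ to $E(y,\omega)$ with $\omega$ random. All sinks are equivalent.

We claim that, for every reachable configuration $\kappa$, we have $\mathrm{gate}(\kappa,i,0)\approx\mathrm{gate}(\kappa,i,1)$ exactly when $\kappa$ accepts. The proof is by induction on the height of the computation tree. If $\kappa$ is halting, both gates move to a sink and the rewards decide the matter.

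Suppose $\kappa$ is not halting. Rewards tell apart sinks, gates with $i=0$, and gates with $i=1$. By the induction hypothesis,
$$\mathrm{fork}(\kappa,\sigma_0,\sigma_1)\approx\mathrm{fork}(\kappa,\tau_0,\tau_1)\iff\text{for each } j,\ \sigma_j=\tau_j\text{ or }\kappa_j\text{ accepts}.$$
For universal $\kappa$, the two gates are equivalent exactly when the forks with bits $00$ and $11$ are, that is, when both successors accept. For existential $\kappa$ we use $\Pr U=\Pr V$. The two gates are equivalent exactly when the forks $00,11$ can be matched under $\approx$ with the forks $01,10$. One of the two matchings works exactly when $\kappa_1$ accepts, and the other exactly when $\kappa_0$ does. This proves the claim.

The FMDP has states $(y,z)$ and reward $R(y)$. Its single action moves from $(y,z)$ to $(E(y,z),\omega)$. Each coin is used by one fluent, and every partition has constant size. We show that
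$$(y,z)\text{ and }(y',z')\text{ are equivalent}\iff R(y)=R(y')\text{ and }E(y,z)\approx E(y',z').\tag{7}$$
The relation on the right is stable. Indeed, for $\approx$-equivalent positions $\bar y$, the pair formed by $R(\bar y)$ and the $\approx$-class of $E(\bar y,\omega)$ has the same distribution. This gives the implication from right to left.

Conversely, write $y\equiv y'$ if the $P_C$-blocks of $(y,\omega)$ and $(y',\omega)$ have the same distribution. By (3), statement (7) holds with $\equiv$ in place of $\approx$. So $y\equiv y'$ implies that $R(y)=R(y')$ and that the $\equiv$-classes of $E(y,\omega)$ and $E(y',\omega)$ have the same distribution. Thus $\equiv$ is stable for the chain, and it is contained in $\approx$. This proves (7).

Let $\kappa$ be the initial configuration and let $z\in U$. By (7), the states $(\mathrm{gate}(\kappa,0,0),z)$ and $(\mathrm{gate}(\kappa,0,1),z)$ are equivalent exactly when the forks $00$ and $11$ of $\kappa$ are. This happens exactly when the machine accepts. ∎

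Thus, unless PSPACE equals EXPTIME, no formula that can be evaluated in polynomial space describes $P_C$ in all FMDPs. A single fair coin already rules it out. The factors can nevertheless be described algebraically for all parameter values.

**Definition** Consider tuples $q=(q_a)_{a\in A}$ of partitions with $q_a\le S_a$, ordered componentwise. Let $o$ be the tuple of trivial partitions, and put $\hat q=[P_R]*\prod_aq_a$. For $b,b'\in S_a$, let
$$\delta_q(a,b,b')=\sum_{B\in\hat q}\big(T_a(b,B)-T_a(b',B)\big)^2.$$
Let $W$ be the matrix whose entry $W(q,q')$ is the product of $\delta_q(a,b,b')$ over all $a$ and all unordered pairs $b,b'$ that $q'_a$ separates. With $r=\sum_a(|S_a|-1)$, define
$$\Delta_a(b,b')=\sum_{q\,:\,q_a\text{ separates }b,b'}W^r(o,q).$$

**Theorem 3** *In every FMDP, $P_a$ merges two blocks $b,b'\in S_a$ if and only if $\Delta_a(b,b')=0$. Here $\Delta_a(b,b')$ is a polynomial in the entries of degree at most $2dNr$.*

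**Proof** Let $\Gamma(q)=(\mathit{split}_a(\hat q))_a$, which is monotone in $q$. The matrix $W$ is nonnegative, and $W(q,q')>0$ exactly when $q'\le\Gamma(q)$. By induction on $j$, it follows that $W^j(o,q)>0$ exactly when $q\le\Gamma^j(o)$.

The sequence $\Gamma^j(o)$ increases, and each strict increase adds a block to some component. So $q^*=\Gamma^r(o)$ is a fixed point, and $\hat q^*$ is stable. On the other hand, (3) and monotonicity give $\Gamma^j(o)\le(P_a)_a$ for all $j$. Hence $\hat q^*=P_C$ and $q^*_a=P_a$, which proves the criterion. Each $\delta_q$ has degree at most $2d$, and each entry of $W$ has degree at most $2dN$. ∎

This expression sums over all the ways a refinement could proceed, so it is not meant for direct evaluation. We use it below to obtain a tight complexity bound.

## 5 A Minimization Algorithm That Does Not Enumerate Blocks

Theorem 1 leads to the following algorithm. It returns the factors of (4) without multiplying them together. Two states can then be compared by checking each factor in turn.

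**Algorithm 1** Guarded product

```
for all actions a do
    find the soft fluents Z_a and form H_a
end for
build the influence graph and mark its terminal nodes
search backwards from the terminal nodes to find the live nodes
for all actions a do
    H*_a ← H_a with b, b' merged whenever <a,b,b'> is not live
    for all x in Z_a do
        L_{a,x} ← the list of blocks b with <a,b,x> live
    end for
end for
return [P_R], all H*_a, and all [P_{a,x}] with their guards L_{a,x}
```

For example, suppose a robot is permanently assigned to one of two rooms by a fluent $\sigma$, and there is one action. The rooms contain machines $x_1,\dots,x_k$ and $y_1,\dots,y_k$, respectively. Each machine has two coins of its own, one used when it is working and one when it is broken. The reward is 1 if all machines in the robot's room work, and 0 otherwise.

Here $P_S$ and $S_a$ both have $2^{2k+1}$ blocks. But every machine is soft, so $H_a=\{\sigma,\neg\sigma\}$ and the influence graph has only $4k+4$ nodes. A machine's node is live exactly when the robot is in that machine's room. The algorithm therefore finds
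$$P_D=\{\sigma,\neg\sigma\}*\prod_i\{x_i,\neg x_i\}|_{\sigma}*\prod_i\{y_i,\neg y_i\}|_{\neg\sigma}.$$
For almost all biases this is the minimum model. It has $2^{k+1}$ blocks and is described by $2k+1$ small factors.

**Theorem 4** *Suppose that $P_R$, each $P_{a,x}$ and each $H_a$ are given in DNF with at most $\ell$ terms per partition. Then Algorithm 1 takes $O(m^2d^2\ell^4(\ell+d))$ steps. Its output always describes a stable partition, and it describes $P_C$ under either condition in parts 2 and 3 of Theorem 1.*

**Proof** There are at most $m\ell(\ell+d)$ nodes. Fix a node $\alpha$. Each coordinate of a pair $(s,t)\in\mathit{pairs}(\alpha)$ is a constant or a literal in the Boolean variables $\omega,z$. So the statement that $s$ or $t$ satisfies a given DNF term is a conjunction of such constants and literals. Up to three such statements can be tested for joint satisfiability in $O(d)$ steps.

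To find the arcs from $\alpha$ to nodes $\langle a,b,b'\rangle$, test every pair of terms of $H_a$. To find the arcs to nodes $\langle a,b,x\rangle$, test every triple consisting of a term of $H_a$ for $s$ and two differently labelled terms of $P_{a,x}$, one for $s$ and one for $t$. To decide whether $\alpha$ is terminal, test the pairs of terms of $P_R$ with different rewards. This costs $O(md^2\ell^3)$ per node, which dominates the remaining work. Correctness follows from Theorem 1. ∎

Suppose every input block is a single term, as in decision-tree tables. Then $H_a$ can be formed in polynomial time in $|H_a|$ and the input size, because every partial product is coarser than $H_a$. Moreover $\ell\le\max(n,|P_R|)$. Compared with the bound of Guo and Leong, the factor $|P_C|$ has disappeared, and $n$ is replaced by a quantity that can be exponentially smaller.

The dependence on $H_a$ cannot be removed unless P equals PSPACE, by the deterministic instances in Theorem 2. We now show that the restriction on the parameters is needed even when $n=2$.

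We use standard facts about counting classes (Wagner 1986; Fenner, Fortnow and Kurtz 1994). The function class GapP contains the integer functions computable in polynomial time. It is closed under uniform sums of exponentially many terms and uniform products of polynomially many factors. The class $\mathrm{C_=P}$ consists of the zero sets of GapP functions, and it contains coNP. Deciding whether a Boolean circuit is *balanced*, meaning true on exactly half of its inputs, is $\mathrm{C_=P}$-complete.

**Theorem 5** *For FMDPs with rational entries whose partitions $S_a$ are listed in the input, state equivalence is $\mathrm{C_=P}$-complete. Hardness holds even if $n=2$, all entries lie in $\{0,\frac12,1\}$, and every input partition depends on at most six fluents.*

**Proof** *Membership.* Let $\lambda$ be the product of the denominators of all entries. For a single state $u$, the number $\lambda^dT_a(b,u)$ is an integer computable in polynomial time. Expanding the squares gives
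$$\delta_q(a,b,b')=\sum_{u,v\text{ in a common block of }\hat q}\big(T_a(b,u)-T_a(b',u)\big)\big(T_a(b,v)-T_a(b',v)\big).$$
The condition on $u,v$ can be checked factor by factor, so $\lambda^{2d}\delta_q$ is a GapP function.

Replace $\delta_q$ by $\lambda^{2d}\delta_q$ in the definition of $\Delta_a$. All terms are nonnegative, so this does not affect whether $\Delta_a$ vanishes. The result is a sum, over sequences of $r$ tuples, of products of at most $Nr$ GapP functions, and is therefore in GapP. By (3) and Theorem 3, two states are equivalent exactly when the sum of their values $\Delta_a$, plus the indicator that their rewards differ, is zero.

*Hardness.* We combine a cubic arithmetization (Ehrenfeucht and Karpinski 1990) with the masking used in randomized encodings (Applebaum, Ishai and Kushilevitz 2006). Let $\Phi$ be a circuit with inputs $\xi_1,\dots,\xi_k$ and NAND gates $\xi_{k+1},\dots,\xi_{k+g}$, the last of which is the output. Work modulo 2. Gate $j$, with inputs $\xi_{j'}$ and $\xi_{j''}$, is correct when
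$$e_j=\xi_{k+j}+1+\xi_{j'}\xi_{j''}$$
vanishes. Put $\phi=\xi_{k+g}+\sum_{j=1}^g z_je_j$. Averaging $(-1)^\phi$ over $z$ cancels every $\xi$ that has an incorrect gate. Hence $\mathbb E(-1)^\phi=2^{-g}\,\mathbb E(-1)^\Phi$, and $\phi$ is balanced exactly when $\Phi$ is.

Introduce bits $y,\rho_1,\dots,\rho_g$, put $\rho_{g+1}=0$, and define
$$h_0=y+\xi_{k+g}+\rho_1,\qquad h_j=z_je_j+\rho_j+\rho_{j+1}\quad(1\le j\le g).$$
For fixed $y,\xi,z$ and uniform $\rho$, the vector $h$ is uniform among the vectors with sum $y+\phi$. So, for uniform $\xi,z,\rho$, the distribution of $h$ is the same for $y=0$ and $y=1$ exactly when $\Phi$ is balanced.

The fluents are $\xi,z,\rho,y$ and two further bits $\sigma,v$. The reward is $v$. For $0\le j\le g$, action $a_j$ sets $v$ to $h_j$ and all other fluents to 0. One more action $a_*$ sets $\xi,z,\rho$ by fair coins, copies $\sigma$ to $y$, and sets $\sigma$ and $v$ to 0. These data meet the restrictions in the theorem.

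Two states with $\sigma=v=0$ are equivalent exactly when they have the same vector $h$. If some $h_j$ differs, then $a_j$ leads to different rewards. Otherwise the two states have identical successor distributions under every action.

Now compare the all-zero state with the state in which only $\sigma$ is true. They have the same reward and the same successors under every $a_j$. Under $a_*$ they lead to states with $\sigma=v=0$ and uniform $\xi,z,\rho$, with $y=0$ and $y=1$ respectively. They are therefore equivalent exactly when $\Phi$ is balanced. ∎

The membership proof also shows that, for arbitrary rational entries and listed $S_a$, all the factors $P_a$ can be found with $N$ nonadaptive queries to a $\mathrm{C_=P}$ oracle. In particular they can be found in polynomial space, whatever the size of $P_C$.

## 6 Discussion and Conclusion

We have given a product formula for the coarsest partition of an FMDP that takes account of deterministic effects and shared parameters. It reduces to the closed form of Guo and Leong when nothing is known about the entries. For almost all biases, and whenever the gap is positive, it identifies the per-action factors that their work left without a formula. When the gap is positive, it also solves approximate minimization with exact rewards for every tolerance below the gap. The hardness results show that the numerical coincidences the formula leaves out are costly to detect.

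There are three limitations. Algorithm 1 always returns a stable partition, but it does not test whether the given biases are exceptional. Its cost depends on the partitions $H_a$, which are large when many fluents persist deterministically. Finally, we obtain nothing for tolerances at or above the gap. It would be useful to identify classes of models in which the subset-sum coincidences are structured enough to admit a formula like (4).
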